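# The Optimum of an Overparameterized Convolutional Neural Network Is Unique and Has Finitely Many Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide convolutional neural networks (CNNs) trained from different initializations appear to learn the same features. Gu, Zhang, Fang, Lee and Zhang explained this by proving that the $\ell_{1,2}$-regularized objective of an infinitely wide CNN becomes convex when it is written in terms of feature distributions. Convexity, however, does not imply that a minimizer exists or that two minimizers share any feature. In this paper, we establish both properties for tanh CNNs of any depth with average pooling. For the population loss and almost every target function, the optimal feature distribution of each layer is unique up to signs and translations of channels. It is also finitely supported, although both the width and the amount of data are infinite. No entropy or other term is added to the objective. As a consequence, nearly optimal CNNs of large width, trained on large samples, contain the same finite list of features in the same proportions.

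## 1 Introduction

A basic question about deep neural networks (DNNs) is whether their hidden representations are determined by the learning task. Gu et al. [1] studied it by grafting the lower layers of one CNN onto the upper layers of another. Their experiments suggest that training ends at a unique feature distribution. Their main theorem states that the objective of a continuous CNN, in which each layer has infinitely many channels, is convex after a change of variables.

This theorem leaves uniqueness open. The reformulated objective is not strictly convex, and a strictly convex loss only forces the minimizers to have the same *output*. One would like to recover the hidden layers from the output. The available identifiability theorems for deep networks concern finitely many neurons, and they give no control as the width grows.

In this paper, we strengthen the main theorem of [1] from convexity to a description of all minimizers, with the same regularizer. We first show that a minimizer exists (Theorem 1). Our main result (Theorem 2) states that, for almost every target, the optimal feature distributions are unique and finitely supported at every layer. We then transfer this conclusion to finite widths and finite training sets (Theorem 3).

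The key idea is to differentiate the optimal value twice with respect to the target. Networks with bounded weights compute smooth functions, and this makes the second derivative a compact operator at almost every target. On the other hand, the $\ell_{1,2}$ regularizer allows us to reweight the inputs of a channel at no cost, subject to finitely many linear constraints. A channel with infinitely many independent inputs would make the optimum responsive to the target in infinitely many directions, which contradicts compactness. This reduces uniqueness to the identifiability of finite networks.

Our uniqueness theorem is for tanh, unpadded convolutions and average pooling. Some restriction on the activation is necessary: with ReLU, the problem has no minimizer with nonzero output (Remark 1).

**Notations.** We write $[n]=\{1,\dots,n\}$ and use $|\cdot|$ for the Euclidean norm or the cardinality of a set. The norm and inner product of $L^2(P)$, where $P$ is the input distribution, are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The supremum norm is $\|\cdot\|_\infty$. Spaces of measures carry the weak topology. The constant $C$ may change from line to line.

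## 2 Related Work

### 2.1 Convex Reformulations of Overparameterized DNNs

The reformulation in [1] extends that of Fang et al. [2] for fully connected networks. A later version [3] allows other exponents in the regularizer and convex penalties on the feature distributions. These convexity theorems do not give uniqueness for the $\ell_{1,2}$ objective. Our description of a channel by its incoming weights follows [2] and the tree-like function spaces of [4].

### 2.2 Structure of Optimal Networks

**Uniqueness** For one hidden layer, an entropy penalty makes the minimizer unique [5]. For deep kernel machines, [6] proves unimodality in the linear case. Without entropy, the lasso has a unique solution for generic designs [7], while regularized ReLU networks can have a continuum of optima [8].

**Sparsity** Representer theorems and related results give optimal networks whose size is bounded in terms of the number of samples [9, 10, 11, 12]. These bounds are void for the population loss. In some one-dimensional problems over measures, analyticity gives sparsity without a sample count [13, 14]. That argument uses the isolation of zeros, which fails in several variables.

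**Identifiability** A finite tanh network is determined by its output, up to the evident symmetries and redundancies [15, 16]. Part (i) of our Lemma 5 is a version of this known fact. We include a short derivation from Ax's theorem [17].

**Sensitivity** The derivative of a lasso fit with respect to the labels counts its active variables [18]; see [19] for problems over measures. Second derivatives of convex functions have also been used to prove generic nondegeneracy in finite dimensions [20]. We adapt these ideas to an infinite-dimensional target and to the inner layers of a network.

To our knowledge, neither uniqueness nor finite support at the population level was previously known for a nonlinear deep network of unbounded width with this regularizer.

## 3 Basics

An input is an image $x\in\mathcal X=[0,1]^{m_0\times\Lambda}$ with $m_0$ channels and a finite pixel set $\Lambda\subset\mathbb Z^2$. Let $d=m_0|\Lambda|$. For a function $g$ of finitely many pixels and $b\in\mathbb Z^2$, let $S_bg(x)=g(x(\cdot+b))$. The entries of a feature map are translates of one another, so we represent a channel by its entry at the origin.

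Hidden layer $\ell\in[L]$ is specified by finite sets $A_\ell,B_\ell\subset\mathbb Z^2$ containing $0$. They are the kernel offsets and pooling offsets, measured in input pixels, so strides are allowed. The receptive fields are $\Lambda_\ell=\Lambda_{\ell-1}+B_{\ell-1}+A_\ell$, with $\Lambda_0=B_0=\{0\}$. There is no padding, that is, $\Lambda_L+B_L\subset\Lambda$. Fully connected layers are a special case.

A discrete CNN with widths $m_1,\dots,m_L$ is defined by $h^{(0)}_k(x)=x_k(0)$ and

$$g_j^{(\ell)}=\frac1{m_{\ell-1}}\sum_{k=1}^{m_{\ell-1}}\sum_{a\in A_\ell}w^{(\ell)}_{j,k,a}S_ah_k^{(\ell-1)},\qquad h_j^{(\ell)}=H_\ell(g_j^{(\ell)}),\qquad H_\ell(g)=\frac1{|B_\ell|}\sum_{b\in B_\ell}\tanh(S_bg).$$

Its output is $f=m_L^{-1}\sum_ju_jh_j^{(L)}$, where $u_j\in\mathbb R^K$. The objective is $Q=J(f)+R$, with the $\ell_{1,2}$ regularizer of [1, 2]:

$$R=\sum_{\ell=1}^L\frac{\lambda_\ell}{m_{\ell-1}}\sum_k\Big(\frac1{m_\ell}\sum_{j,a}|w^{(\ell)}_{j,k,a}|\Big)^2+\frac{\lambda_{L+1}}{m_L}\sum_j|u_j|^2,\qquad\lambda_1,\dots,\lambda_{L+1}>0.$$

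The loss is

$$J(f)=\mathbb E_{x\sim P}\big[\Phi(f(x))-y(x)\cdot f(x)\big].$$

Here the target $y$ is bounded and measurable, and $\Phi\in C^2(\mathbb R^K)$ has a positive definite Hessian. With $y$ the conditional mean of the label, this covers the squared loss and the cross-entropy loss with centered logits.

## 4 Landscape Characterization

We first define continuous CNNs (Section 4.1) and show that their objective attains its minimum (Section 4.2). We then characterize the minimizers (Section 4.3).

### 4.1 Continuous CNN

Let $\bar A_\ell=A_\ell\times\{+,-\}$, and put $S_\alpha=\pm S_a$ for $\alpha=(a,\pm)$. Let $\rho_0$ be uniform on $Z_0=[m_0]$. A *continuous CNN* $\theta$ consists of:

- standard Borel spaces $Z_1,\dots,Z_L$ of channels, with measures $\rho_\ell$ of mass at most one, where missing mass stands for channels with zero weights;
- finite positive measures $W(z,\cdot)$ on $Z_{\ell-1}\times\bar A_\ell$, depending measurably on $z\in Z_\ell$;
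- measurable output weights $u:Z_L\to\mathbb R^K$.

Starting from $h_k(x)=x_k(0)$ for $k\in Z_0$, we set

$$g_z=\int S_\alpha h_\zeta\,W(z,d\zeta,d\alpha),\qquad h_z=H_\ell(g_z),\qquad f=\int u(z)h_z\,d\rho_L(z).$$

The total weight leaving a set $E\subset Z_{\ell-1}$ is $\sigma_{\ell-1}(E)=\int W(z,E\times\bar A_\ell)\,d\rho_\ell(z)$. Put $s_\ell=d\sigma_\ell/d\rho_\ell$ for $\ell<L$, and $s_L=|u|$. The objective is

$$Q(\theta)=J(f)+R(\theta),\qquad R(\theta)=\sum_{\ell=0}^L\lambda_{\ell+1}\int s_\ell^2\,d\rho_\ell,\tag{1}$$

with $R=\infty$ if one of the densities does not exist. The *feature distribution* $p_\ell$ is the image of $\rho_\ell$ under $z\mapsto g_z\in C(\mathcal X)$, with the missing mass placed at $0$. We call $\theta$ *finite* if every $\rho_\ell$ has finite support.

**Discussion:** The continuous CNNs of [1] are the case $W(z,d\zeta,(a,\pm))=w_a(z,\zeta)^\pm\rho_{\ell-1}(d\zeta)$, and then (1) is their objective. This case includes all discrete CNNs. Conversely, a finite network with $R<\infty$ can be put in this form without increasing $R$. Hence Theorem 2 also holds within the class of [1].

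### 4.2 Reformulation and Existence

We now label each channel by its incoming weights. Let $\mathcal Z_0=[m_0]$, and let $\mathcal Z_\ell$ be the Polish space of finite positive measures on $\mathcal Z_{\ell-1}\times\bar A_\ell$. In the last layer, we append a coordinate $u\in\mathbb R^K$. Any tuple $\pi=(\pi_1,\dots,\pi_L)$ of probability measures on these spaces is a continuous CNN with $W(z,\cdot)=z$.

**Theorem 1.** *Let $P$ be any distribution on $\mathcal X$.*

*(i) Every continuous CNN with $R<\infty$ can be replaced by a tuple $\pi$ with the same output, the same feature distributions and no larger $R$.*

*(ii) $Q$ is convex in $\pi$. Each set $\{R\le B\}$ is compact, and the output and feature distributions are continuous on it.*

*(iii) Minimizers exist and have the same output $P$-almost everywhere. Their tuples $(p_1,\dots,p_L)$ form a compact convex set $\mathcal S$.*

The convexity in (ii) is that of [1] in different coordinates, and it holds for any activation. Compactness uses the boundedness of tanh. The proof is in Appendix A.

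**Remark 1.** Replace tanh by ReLU, with average or max pooling. In a continuous CNN of [1], keep a fraction $t<1$ of the first-layer channels, multiply their kernels by $1/t$, and set all weights of the other first-layer channels to zero. The output is unchanged. The term $\int s_1^2d\rho_1$ is multiplied by $t$, and the other terms of $R$ are unchanged. So no network with nonzero output is a minimizer.

### 4.3 Uniqueness of the Optimal Feature Distributions

From now on, we assume that **$P$ has a density on $\mathcal X$ that is bounded above and bounded away from zero.**

A change in the sign of a channel can be absorbed by the next layer. So can a translation, when the kernels have enough zero entries. We therefore group nonzero features into *classes* $\{\pm S_bg:b\in\mathbb Z^2\}$. Only finitely many members of a class fit in a receptive field.

We use "almost every" in the spirit of prevalence [21]. Let $e_1,e_2,\dots$ be an orthonormal basis of $L^2(P;\mathbb R^K)$ obtained by orthonormalizing the polynomials in order of degree. Fix **any** bounded target $y_0$ and let

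$$y=y_0+\sum_{n\ge1}\xi_ne_n.\tag{2}$$

We require that the $\xi_n$ be independent, that their densities be bounded by a polynomial in $n$, and that $\sum_nn|\xi_n|<\infty$ almost surely. Since $\|e_n\|_\infty\le Cn$ (Appendix B.2), the series converges uniformly. For example, $\xi_n$ can be Gaussian or uniform with scale $\varepsilon n^{-3}$, for arbitrarily small $\varepsilon>0$.

**Theorem 2.** *With probability one, the target (2) has the following property. For each $\ell\in[L]$, there are a finite set $\mathcal K_\ell$ of classes and numbers $\mu_\ell(\kappa)>0$ such that **every** minimizer of (1) satisfies*

$$p_\ell(\kappa)=\mu_\ell(\kappa)\quad(\kappa\in\mathcal K_\ell),\qquad p_\ell(\{0\})=1-\sum_{\kappa\in\mathcal K_\ell}\mu_\ell(\kappa).\tag{3}$$

*Moreover, the minimum is attained by a finite network.*

The proof is in Appendix B.

**Discussion:** Theorem 2 adds three facts to convexity.

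- The task determines which features each layer learns and what share of the channels each feature occupies.
- The target need not be smooth or realizable by a network. The depth and regularization parameters are arbitrary, and no nondegeneracy condition is assumed.
- Even with unlimited data, the optimum uses finitely many distinct features. Additional width serves only to approximate their proportions.

## 5 Consequences for Discrete CNNs

Fix a target for which the conclusion of Theorem 2 holds. Let $(x_i,Y_i)$ be i.i.d., with $x_i\sim P$, $Y_i$ bounded and $\mathbb E[Y_i\mid x_i]=y(x_i)$. Let $Q_n$ be the empirical objective on the first $N_n\to\infty$ samples. We call discrete CNNs $\theta_n$ *asymptotically optimal* if all their hidden widths tend to infinity and $Q_n(\theta_n)$ is within $o(1)$ of the infimum at those widths. No relation between the widths and the sample size is required.

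**Theorem 3.** *The following statements hold almost surely over the samples.*

*(i) Let $\theta_n$ be asymptotically optimal and let $\varepsilon>0$ be sufficiently small. For each $\kappa\in\mathcal K_\ell$, the fraction of layer-$\ell$ channels within uniform distance $\varepsilon$ of $\kappa$ tends to $\mu_\ell(\kappa)$. The fraction within $\varepsilon$ of zero tends to $1-\sum_\kappa\mu_\ell(\kappa)$.*

*(ii) Let $\theta_n'$ be another asymptotically optimal sequence, possibly with other samples and widths. Suppose that $\ell<L$ and that each class in $\mathcal K_\ell$ has only one pair $\pm g$ fitting in $\Lambda_\ell$. Then the first $\ell$ layers of $\theta_n$ can be grafted onto $\theta_n'$, changing only the weights at the joint, so that the output differs from that of $\theta_n'$ by $o(1)$ uniformly on $\mathcal X$.*

The condition in (ii) excludes translated copies, and it always holds for fully connected networks. The proof is in Appendix C.

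## 6 Conclusions

We showed that the convex landscape of an overparameterized tanh CNN has, for almost every target, one optimal feature distribution per layer up to symmetry, and that this distribution is finitely supported. Nearly optimal discrete CNNs inherit this structure. Our results do not assert that a particular training algorithm reaches the optimum. We leave open a bound on the number of features, uniqueness for every target, and exact uniqueness on a fixed finite training set.

---

# Appendix

The proofs are arranged as follows.

1. Section A proves the existence of minimizers.
2. Section B shows that the extreme points of $\mathcal S$ come from finite networks, and that all finite minimizers agree.
3. Section C treats discrete CNNs.

## A Proof for Theorem 1

For measures $\sigma,\rho$ on a Polish space with $\rho$ finite, we use the standard formula

$$\int\Big(\frac{d\sigma}{d\rho}\Big)^2d\rho=\sup_{0\le\varphi\in C_b}\Big\{2\int\varphi\,d\sigma-\int\varphi^2d\rho\Big\}.\tag{4}$$

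The left side is read as $\infty$ unless $\sigma\ll\rho$.

*Proof.* (i) Let $\iota_0$ be the identity. Let $\iota_\ell(z)\in\mathcal Z_\ell$ be the image of $W(z,\cdot)$ under $\iota_{\ell-1}\times\mathrm{id}$, with $u(z)$ appended when $\ell=L$. Let $\pi_\ell$ be the image of $\rho_\ell$ under $\iota_\ell$, with the missing mass placed at zero. By induction, $z$ and $\iota_\ell(z)$ compute the same feature. The new $\sigma_\ell$ is the image of the old one, so $R$ does not increase, by (4) and $2\varphi s-\varphi^2\le s^2$.

(ii) The output is linear in $\pi_L$. For $\varphi$ as in (4),

$$\int\varphi\,d\sigma_{\ell-1}=\int\Big(\int\varphi\,dz\Big)d\pi_\ell(z).$$

The inner integral is nonnegative and continuous in $z$. Hence (4) shows that $R$ is convex and lower semicontinuous, and so $Q$ is convex.

We prove tightness on $\{R\le B\}$ by induction on $\ell$. The Cauchy–Schwarz inequality gives $\sigma_{\ell-1}(E)\le C\pi_{\ell-1}(E)^{1/2}$, where $\pi_0=\rho_0$. So the measures $\sigma_{\ell-1}$ have bounded mass, and there are compact sets $E_j$ with $\sigma_{\ell-1}(E_j^c)\le4^{-j}$ uniformly. Consider the measures $z$ of mass at most $c$ such that $z(E_j^c\times\bar A_\ell)\le c2^{-j}$ for all $j$. They form a relatively compact set by Prokhorov's theorem. By Markov's inequality, this set has $\pi_\ell$-probability at least $1-C/c$. The coordinate $u$ is tight because its second moment is bounded. Thus $\{R\le B\}$ is compact.

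On a Polish space, integrals of a bounded continuous Banach-valued function converge in norm under weak convergence of measures. This follows from Skorokhod's representation and dominated convergence. By induction, $z\mapsto g_z$ is continuous into $C(\mathcal X)$, so $p_\ell$ is continuous in $\pi_\ell$. The output is continuous in the supremum norm because $u$ is uniformly integrable.

(iii) Since $\Phi$ has an affine minorant, $J(f)\ge-C-C\sqrt R$. So $R$ is bounded on each sublevel set of $Q$, and the minimizing tuples form a nonempty compact convex set. By (i), its continuous affine image is $\mathcal S$. The outputs agree because $\Phi$ is strictly convex. $\square$

## B Proof for Theorem 2

### B.1 Minimizers Have Bounded Weights

Write $\omega(z)$ for the total mass of $W(z,\cdot)$, so that $\|g_z\|_\infty\le\omega(z)$.

**Lemma 1.** *Every $p\in\mathcal S$ comes from a minimizer with $Z_\ell\subset C(\mathcal X)\setminus\{0\}$ and $g_z=z$ in which, for some integer $M$, every hidden channel satisfies*

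$$1/M\le s_\ell(z)\le M,\qquad\omega(z)\le M.$$

We call such a minimizer *reduced*.

*Proof.* We first merge channels with the same feature. Push each $\rho_\ell$ and each $W(z,\cdot)$ forward by the feature map, and replace $W$ and $u$ by their conditional means given $g_z$. The features and the output are preserved. By Jensen's inequality, $R$ does not increase.

Fix $\ell\in[L]$, a Borel set $E\subset Z_\ell$ and a small $t>0$. Multiply $\rho_\ell$, and every $W(z',\cdot)$ with $z'\in Z_{\ell+1}$, by $1-t\mathbf 1_E$. This leaves $s_\ell$ unchanged. It replaces $s_{\ell-1}$ by $s_{\ell-1}-ts^E$, where $0\le s^E\le s_{\ell-1}$ is the density of $\int_EW(z,\cdot\times\bar A_\ell)\,d\rho_\ell$. Hence $R$ decreases by

$$t\int_E\Big(\lambda_{\ell+1}s_\ell(z)^2+2\lambda_\ell\int s_{\ell-1}(\zeta)\,W(z,d\zeta,d\alpha)\Big)d\rho_\ell(z)+O(t^2).$$

Let $\Delta_k(z)$ be the supremum norm of the change of $g_z$ in layer $k$. Then

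$$\int\Delta_{\ell+1}d\rho_{\ell+1}\le t\int_Es_\ell\|h_z\|_\infty d\rho_\ell,\qquad\int\Delta_{k+1}d\rho_{k+1}\le\int s_k\Delta_k\,d\rho_k\quad(k>\ell),$$

where the integral with index $L+1$ stands for the supremum norm of the change of $f$.

Suppose that $s_k$ is essentially bounded for all $k>\ell$, which is vacuous for $\ell=L$. The loss is locally Lipschitz in the supremum norm. Letting $t\to0$ and varying $E$, optimality gives

$$\lambda_{\ell+1}s_\ell(z)^2+2\lambda_\ell\int s_{\ell-1}(\zeta)\,W(z,d\zeta,d\alpha)\le Cs_\ell(z)\min\{1,\|g_z\|_\infty\}\tag{5}$$

for almost every $z$. In particular, $s_\ell$ is essentially bounded. By downward induction, (5) holds in all hidden layers.

Next, suppose that $s_{\ell-1}\ge\eta>0$ holds $\sigma_{\ell-1}$-almost everywhere. Such an $\eta$ exists for $\ell=1$, since $Z_0$ is finite. Then (5) gives

$$2\lambda_\ell\eta\,\omega(z)\le Cs_\ell(z)\min\{1,\omega(z)\}.$$

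If $s_\ell(z)=0$, then $\omega(z)=0$ and $g_z=0$. If $s_\ell(z)>0$, then $g_z\ne0$ by (5), so $\omega(z)>0$. In this case $s_\ell(z)\ge2\lambda_\ell\eta/C$ and $\omega(z)\le Cs_\ell(z)/(2\lambda_\ell\eta)$. Upward induction gives the bounds almost everywhere on $\{s_\ell>0\}$.

Finally, discard the channels with $s_\ell=0$ and the exceptional null sets, starting from the first layer. A discarded set is $\sigma_\ell$-null, so only a null set of channels in the next layer uses it, and we discard those too. $\square$

### B.2 The Second Derivative of the Optimal Value Is Compact

The degree of $e_n$ is of order $n^{1/d}$. Expansion in products of Legendre polynomials shows that a polynomial $q$ of degree $k$ satisfies $\|q\|_\infty\le(k+1)^d\|q\|_{L^2(dx)}$. Hence $\|e_n\|_\infty\le Cn$.

Let $\Theta_M$ be the set of networks with $\omega\le M$ and $|u|\le M$. Writing $Q_y$ for the objective with target $y$, define

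$$V_M(y)=\sup_{\theta\in\Theta_M}\{-Q_y(\theta)\}.$$

This is a supremum of affine functions of $y$, whose slopes are the outputs $f_\theta$. It is therefore convex and Lipschitz on $L^2(P;\mathbb R^K)$.

**Lemma 2.** *Almost surely, the target (2) has the following property. For every integer $M$, there is a compact positive semidefinite operator $D_M$ such that, for every polynomial $e$,*

$$V_M(y+te)+V_M(y-te)-2V_M(y)=t^2\langle e,D_Me\rangle+o(t^2).\tag{6}$$

*Proof.* Fix $M$. By the chain rule, the outputs of $\Theta_M$ are bounded in $C^k(\mathcal X)$ for every $k$. By Jackson's theorem, they are uniformly within $O(r^{-k})$ of polynomials of degree $r$. Since $e_n$ is orthogonal to all polynomials of lower degree,

$$\varepsilon_n:=\sup_{\theta\in\Theta_M}|\langle f_\theta,e_n\rangle|$$

decays faster than every power of $n$.

Alexandrov's theorem states that a finite convex function on $\mathbb R^n$ has a second-order Taylor expansion almost everywhere. Apply it to $V_M$ as a function of $(\xi_1,\dots,\xi_n)$, with the other coordinates fixed, and use Fubini's theorem. Doing so for each $n$, we obtain almost surely a positive semidefinite infinite matrix $(D_{ij})$ for which (6) holds on finite combinations of the $e_n$.

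As a function of $\xi_n$ alone, $V_M$ is convex with slope in $[-\varepsilon_n,\varepsilon_n]$. Its almost everywhere second derivative thus has integral at most $2\varepsilon_n$. If $c_n$ is the polynomial bound on the density of $\xi_n$, then

$$\mathbb E\sum_nD_{nn}\le2\sum_nc_n\varepsilon_n<\infty.$$

A positive semidefinite matrix with finite trace defines a compact operator. Intersecting the events over $M$ completes the proof. $\square$

### B.3 Pooling Does Not Hide Perturbations

We order $\mathbb Z^2$ lexicographically. This order is invariant under translations.

**Lemma 3.** *Let $\delta_n$ be functions of the pixels in $\Lambda'\subset\Lambda$ that converge weakly to zero in $L^2$. Let $B$ be a nonempty finite set with $\Lambda'+B\subset\Lambda$, and let $\beta_b\in C(\mathcal X)$ be strictly positive for $b\in B$. If $\|\sum_{b\in B}\beta_bS_b\delta_n\|\to0$, then $\|\delta_n\|\to0$.*

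*Proof.* We may use Lebesgue measure in place of $P$. Let $\Pi_q^k$ be the projection onto the elements of the product cosine basis that have frequency above $k$ in some coordinate of pixel $q$. Call a bounded sequence $v_n$ *tight at $q$* if

$$\lim_{k\to\infty}\limsup_{n\to\infty}\|\Pi_q^kv_n\|=0.$$

Sequences tending to zero, and sequences that do not depend on pixel $q$, are tight at $q$. Tightness is preserved by sums. It is preserved by multiplication with a cosine polynomial, which moves frequencies by a bounded amount. By uniform approximation, it is preserved by multiplication with any continuous function.

Let $b^*=\max B$ and $q\in\Lambda'$, and suppose that $\delta_n$ is tight at all pixels greater than $q$. For $b<b^*$, we have $q+b^*-b>q$, so $S_b\delta_n$ is tight at $q+b^*$. The identity

$$S_{b^*}\delta_n=\beta_{b^*}^{-1}\Big(\sum_{b\in B}\beta_bS_b\delta_n-\sum_{b<b^*}\beta_bS_b\delta_n\Big)$$

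shows that $S_{b^*}\delta_n$ is tight at $q+b^*$. Equivalently, $\delta_n$ is tight at $q$.

By downward induction, $\delta_n$ is tight at every pixel. Its projection onto any finite set of frequencies tends to zero by weak convergence. Hence $\|\delta_n\|\to0$. $\square$

### B.4 Extreme Minimizers Are Finite

**Lemma 4.** *Suppose that $y$ is bounded and has the property in Lemma 2. If $p$ is an extreme point of $\mathcal S$, then every reduced minimizer $\theta$ with feature distributions $p$ is finite.*

*Proof.* **Step 1: accounting for the regularizer.** Consider the vector

$$r(\theta)=\Big((\rho_\ell(Z_\ell))_{\ell\in[L]},\ \big(\textstyle\int s_\ell^2d\rho_\ell\big)_{\ell\in[L]},\ \sigma_0\Big)\in\mathbb R^{2L+m_0}.$$

It determines $R$ and the mass of every layer. Denote the standard basis vectors of its three blocks by $\mathbf a_\ell,\mathbf b_\ell,\mathbf c_k$. Put $\bar r(k)=\mathbf c_k$ for $k\in Z_0$. For $z\in Z_\ell$, define recursively

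$$r(z)=\mathbf a_\ell+s_\ell(z)^2\mathbf b_\ell+\int\bar r(\zeta)\,W(z,d\zeta,d\alpha),\qquad\bar r(z)=\frac{r(z)}{s_\ell(z)}.$$

These functions are bounded by Lemma 1. Since $\rho_\ell=\sigma_\ell/s_\ell$ for $1\le\ell<L$, expanding the recursion gives

$$r(\theta)=\int r(z)\,d\rho_L(z).\tag{7}$$

Below, we specify new networks by giving $W$, $u$, $\rho_L$ and the positive functions $s_1,\dots,s_{L-1}$. We then *define* $\rho_\ell=\sigma_\ell/s_\ell$ for $\ell=L-1,\dots,1$. Formula (7) remains valid. If its value is unchanged, the new network satisfies the mass constraints and has the same regularizer as $\theta$.

**Step 2: perturbations that preserve the regularizer.** We show that $\rho_\ell$ has finite support by downward induction. In each case we define a measure $\nu$ on $Z_\ell$ and a subspace $\Psi\subset L^\infty(\nu)$ of finite codimension. To each $\psi\in\Psi$ we associate a function $\delta_\psi$, linear in $\psi$, and networks $\theta_t$ for $|t|\,\|\psi\|_\infty<1$. Their outputs are denoted by $f_t$.

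*Case 1: $\ell=L$.* Let $\nu=\rho_L$ and $\Psi=\{\psi:\int\psi r\,d\nu=0\}$. Obtain $\theta_t$ by replacing $\rho_L$ with $(1+t\psi)\rho_L$. Then (7) is unchanged, and

$$f_t=f+t\delta_\psi,\qquad\delta_\psi=\int\psi(z)u(z)h_z\,d\nu(z).$$

In this case, let $T$ be the identity operator.

*Case 2: $\ell<L$, and $\rho_{\ell+1},\dots,\rho_L$ have finite support.* Fix an atom $z_{\ell+1}$ of $\rho_{\ell+1}$, and let $\nu=W(z_{\ell+1},\cdot\times\bar A_{\ell+1})$. It suffices to show that each such $\nu$ has finite support, because $s_\ell\rho_\ell=\sigma_\ell$ is a finite combination of them. Put

$$\Psi=\Big\{\psi:\int\psi\bar r\,d\nu=0\Big\},\qquad\delta_\psi=\int\psi(\zeta)S_\alpha h_\zeta\,W(z_{\ell+1},d\zeta,d\alpha).$$

Since every $s_k$ is positive, there are atoms $z_k$ of $\rho_k$ and signed offsets $\alpha_k=(a_k,\pm)$, for $k=\ell+2,\dots,L$, such that $W(z_k,\cdot)$ has an atom at $(z_{k-1},\alpha_k)$. Add copies $z_{\ell+1}^t,\dots,z_L^t$ of the channels on this path, with the same values of $s$ and $u$, and make three changes:

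- Give $z_{\ell+1}^t$ the incoming measure $(1+t\psi)W(z_{\ell+1},\cdot)$.
- For $k\ge\ell+2$, give $z_k^t$ the incoming measure of $z_k$, with the atom at $(z_{k-1},\alpha_k)$ moved to $(z_{k-1}^t,\alpha_k)$.
- Move the atom of $\rho_L$ at $z_L$ to $z_L^t$.

All original channels keep their incoming measures and hence their features. Since $\psi\in\Psi$, we have $r(z_k^t)=r(z_k)$ for $k=\ell+1$, and then for all larger $k$. Thus (7) is unchanged.

The feature of $z_{\ell+1}^t$ is $g_{z_{\ell+1}}+t\delta_\psi$. Following the path upward gives

$$f_t(x)=G\big(x,(tS_b\delta_\psi(x))_{b\in B}\big),\qquad B=B_{\ell+1}+\sum_{k=\ell+2}^L(a_k+B_k).$$

Here $G$ does not depend on $\psi$. It is smooth in its second argument, with jointly continuous derivatives. By the chain rule, $\partial_tf_t|_{t=0}=T\delta_\psi$, where

$$T\delta=\pm u(z_L)\sum_{b\in B}\beta_bS_b\delta.\tag{8}$$

The sign is the product of the signs of the $\alpha_k$, so it is the same for all $b$. Each $\beta_b$ is a nonempty sum of products of positive weights and values of $\tanh'$. It is therefore continuous and strictly positive. Also $u(z_L)\ne0$ by Lemma 1.

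In both cases, $\theta_t\in\Theta_{2M}$, $R(\theta_t)=R(\theta)$, and $T$ is a bounded operator. The functions $y$ and $f$ are bounded, and $\|S_b\delta\|\le C\|\delta\|$ by the assumption on $P$. Differentiating the loss twice therefore gives

$$\frac{d^2}{dt^2}Q_y(\theta_t)\Big|_{t=0}\le C\|\delta_\psi\|^2,\tag{9}$$

with $C$ independent of $\psi$.

**Step 3: the space $\{\delta_\psi:\psi\in\Psi\}$ has finite dimension.** Write $V=V_{2M}$ and $D=D_{2M}$. We have $V(y)=-Q_y(\theta)$, and for each polynomial $e$,

$$V(y\pm te)\ge-Q_y(\theta_{\pm t})\pm t\langle e,f_{\pm t}\rangle.$$

Add these two inequalities, subtract $2V(y)$, divide by $t^2$ and let $t\to0$. By (6) and (9),

$$\langle e,De\rangle\ge2\langle e,T\delta_\psi\rangle-C\|\delta_\psi\|^2.\tag{10}$$

By density, (10) holds for every $e\in L^2(P;\mathbb R^K)$.

Suppose that the space contains an infinite orthonormal sequence $\delta_n$. Then $T\delta_n$ converges weakly to zero, and compactness gives $\langle T\delta_n,DT\delta_n\rangle\to0$. Taking $e=cT\delta_n$ in (10), we obtain

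$$2c\limsup_n\|T\delta_n\|^2\le C\qquad\text{for every }c>0.$$

So $\|T\delta_n\|\to0$. This contradicts $\|\delta_n\|=1$, directly in Case 1 and by (8) and Lemma 3 in Case 2.

**Step 4: the map $\psi\mapsto\delta_\psi$ is injective on $\Psi$.** Suppose that $\delta_\psi=0$. Then no feature depends on $t$ and $f_t=f$, so every $\theta_t$ is a minimizer. Its measures above layer $\ell$ do not depend on $t$, and those in layers $1,\dots,\ell$ are affine in $t$. Hence its feature distributions $p^t\in\mathcal S$ are affine in $t$, with $p^0=p$.

In Case 1, $p_L^t-p_L=t\psi\nu$. In Case 2, $p_\ell^t-p_\ell=tc(\psi/s_\ell)\nu$, where $c>0$ is the mass of $z_{\ell+1}^t$. Since $p$ is extreme, $\psi=0$.

Steps 3 and 4 show that $\Psi$, and hence $L^\infty(\nu)$, has finite dimension. Therefore $\nu$ has finite support. $\square$

### B.5 All Finite Minimizers Agree

Let $\mathcal A$ be the smallest real vector space of functions that contains all coordinates $x_k(q)$, $q\in\mathbb Z^2$, and is closed under $g\mapsto\tanh g$. Its elements are analytic, depend on finitely many coordinates, and vanish at the origin.

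We use Ax's theorem [17]. If $\gamma_1,\dots,\gamma_n$ are complex power series without constant term that are linearly independent over $\mathbb Q$, then

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\gamma_1,\dots,\gamma_n,e^{\gamma_1},\dots,e^{\gamma_n})\ge n+\operatorname{rank}(\partial\gamma_i/\partial x_j).$$

**Lemma 5.** *Let $g_1,\dots,g_k\in\mathcal A$ be nonzero and distinct up to sign. Then (i) the functions $\tanh g_i$ are linearly independent, and (ii) so are the functions $H_\ell(g_i)$.*

*Proof.* (i) Fix formulas for the $g_i$, involving $d'$ coordinates $x$. Consider the additive group generated by these coordinates, the $g_i$, and all arguments of tanh in the formulas. It is finitely generated and torsion-free, so it has a $\mathbb Z$-basis $\gamma_1,\dots,\gamma_n$. Each generator is a rational function of $x$ and $e^{\gamma}$, so $\mathbb C(\gamma,e^\gamma)=\mathbb C(x,e^\gamma)$. The Jacobian of $\gamma$ has rank $d'$. By Ax's theorem, the $d'+n$ functions $x,e^\gamma$ are algebraically independent.

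Write $g_i=v_i\cdot\gamma$ with $v_i\in\mathbb Z^n$. A relation $\sum_ic_i\tanh g_i=0$ is a rational identity in $e^\gamma$. It therefore gives $\sum_ic_i\tanh(v_i\cdot\tau)=0$ for all $\tau\in\mathbb R^n$. Restrict to a line $\tau=t\tau_0$ on which the numbers $|v_i\cdot\tau_0|$ are positive and distinct. Among the terms with $c_i\ne0$, the one with the largest such number has a complex pole closer to zero than all poles of the others. This is impossible, so all $c_i$ vanish.

(ii) Suppose that there is a relation, and keep only its terms with nonzero coefficients. Choose $i$ so that the largest pixel on which $g_i$ depends is maximal, and let $b^*=\max B_\ell$. If $S_{b^*}g_i=\pm S_bg_j$ with $b\in B_\ell$, comparing largest pixels gives $b=b^*$, and then $j=i$. So the term $\tanh(S_{b^*}g_i)$ does not cancel, contrary to (i). $\square$

**Lemma 6.** *All finite reduced minimizers give the same mass to each class in each layer.*

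*Proof.* By Theorem 1 and analyticity, they have the same output $f$. By Lemma 5, there is an expansion $f=\sum_iU_iH_L(g_i)$, unique up to signs and order, with $U_i\ne0$ and with nonzero $g_i$ distinct up to sign. Let $\mathcal K_L$ be the set of classes of the $g_i$, and put $N(\kappa)=\sum_{g_i\in\kappa}|U_i|$.

We continue downward. For $\ell\ge2$, each $g\in\kappa\in\mathcal K_\ell$ is a signed translate of a channel. Since $S_\alpha H_{\ell-1}(g')=H_{\ell-1}(S_\alpha g')$, it has an expansion $g=\sum_ic_iH_{\ell-1}(g_i')$, unique in the same sense. Put

$$N_\ell(\kappa,\kappa')=\sum_{g_i'\in\kappa'}|c_i|.$$

This does not depend on the representative $g$. Let $\mathcal K_{\ell-1}$ consist of the $\kappa'$ with $N_\ell(\kappa,\kappa')>0$ for some $\kappa\in\mathcal K_\ell$. For $\ell=1$, let $N_1(\kappa,k)$ be the $\ell_1$ norm of the coefficients of the linear function $g$ on input channel $k$. Set $\mathcal K_0=[m_0]$ and $\mu_0(k)=1/m_0$. All these data depend only on $f$.

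For positive masses $\mu$ with $\sum_{\kappa\in\mathcal K_\ell}\mu_\ell(\kappa)\le1$, define

$$\Gamma(\mu)=\lambda_{L+1}\sum_{\kappa\in\mathcal K_L}\frac{N(\kappa)^2}{\mu_L(\kappa)}+\sum_{\ell=1}^L\lambda_\ell\sum_{\kappa'\in\mathcal K_{\ell-1}}\frac{\big(\sum_{\kappa\in\mathcal K_\ell}\mu_\ell(\kappa)N_\ell(\kappa,\kappa')\big)^2}{\mu_{\ell-1}(\kappa')}.$$

Let $\theta$ be a finite reduced minimizer, and let $\mu^\theta$ be its masses on these classes. They are positive by uniqueness of the expansions. By the triangle inequality, each channel in $\kappa$ puts weight at least $N_\ell(\kappa,\kappa')$ on $\kappa'$, and $\int_\kappa|u|\,d\rho_L\ge N(\kappa)$. The Cauchy–Schwarz inequality within each class gives

$$R(\theta)\ge\Gamma(\mu^\theta).\tag{11}$$

Since $s_\ell>0$, the inequality is strict if $\theta$ gives mass to any class outside $\mathcal K_\ell$.

Conversely, every feasible $\mu$ is realized by a network with output $f$ and regularizer $\Gamma(\mu)$. In the last layer, use the channels of $\theta$ that represent the $g_i$. Divide $\mu_L(\kappa)$ among them in proportion to $|U_i|$, and choose $u$ to reproduce $U_i$. For each channel already chosen, represent each term of its expansion by one atom of weight $|c_i|$, using a channel and offset that supply this term in $\theta$ and the appropriate sign. Divide $\mu_{\ell-1}(\kappa')$ among the chosen channels of $\kappa'$ in proportion to $\sigma_{\ell-1}$, and continue downward. In the first layer, use the coefficients of the linear features. All inequalities leading to (11) are then equalities.

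Optimality now shows that $\theta$ uses no other class and that $\mu^\theta$ minimizes $\Gamma$.

In the variables $\log\mu_\ell(\kappa)$, the feasible set is convex, and $\Gamma$ is a positive combination of exponentials of linear forms. These forms include $-\log\mu_L(\kappa)$ for every $\kappa\in\mathcal K_L$. They also include $2\log\mu_\ell(\kappa)-\log\mu_{\ell-1}(\kappa')$ whenever $\ell\ge2$ and $N_\ell(\kappa,\kappa')>0$. By downward induction, they span all coordinates. Hence $\Gamma$ is strictly convex in these variables and has at most one minimizer. $\square$

### B.6 Completion of the Proof

*Proof of Theorem 2.* Almost surely, $y$ is bounded and has the property in Lemma 2. By Theorem 1 and the Krein–Milman theorem, $\mathcal S$ is the closed convex hull of its extreme points. By Lemmas 1 and 4, each extreme point comes from a finite reduced minimizer. In particular, a finite minimizer exists.

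By Lemma 6, all extreme points satisfy (3) with the same $\mathcal K_\ell$ and $\mu_\ell$. Their $\ell$-th components are supported on one finite set, consisting of zero and the members of these classes that fit in $\Lambda_\ell$. This support condition and (3) define a closed convex set of tuples. That set therefore contains $\mathcal S$. $\square$

## C Proof for Theorem 3

*Proof.* (i) Take a finite minimizer $\theta^*$. At widths $m_\ell$, replace each channel $z$ by $\lfloor m_\ell\rho_\ell(\{z\})\rfloor$ copies, divide its outgoing weight evenly among them, and set the remaining channels to zero. For large widths, this discrete CNN has the same output as $\theta^*$ and regularizer at most $R(\theta^*)+o(1)$.

Comparison with the zero network shows that $Q_n(\theta_n)$ is bounded above. Since the labels are bounded, so is $R(\theta_n)$. By Theorem 1, the outputs of networks with $R\le B$ lie in a compact subset of $C(\mathcal X;\mathbb R^K)$. The strong law of large numbers on finite nets of this set shows that, almost surely, $Q_n\to Q$ uniformly on $\{R\le B\}$ for every $B$. Therefore $Q(\theta_n)\to\min Q$.

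By Theorem 1 and the lower semicontinuity of $R$, every subsequence has a further subsequence whose feature distributions converge to an element of $\mathcal S$. All such limits satisfy (3) and are supported on one finite set. Part (i) follows for any $\varepsilon$ smaller than half the least distance between points of that set.

(ii) Choose $\varepsilon_n\to0$ slowly enough that (i) holds with $\varepsilon_n$ for both sequences. Match each layer-$\ell$ channel of $\theta_n'$ that is within $\varepsilon_n$ of an optimal pair $\pm g$ with a channel of $\theta_n$ within $\varepsilon_n$ of the same pair. Transfer its outgoing weights to that channel, adjusting the sign and the width normalization. Drop all other weights at the joint.

Let $E_n$ be the set of layer-$\ell$ channels of $\theta_n'$ that are within $\varepsilon_n$ of neither zero nor an optimal pair. Then $\rho_\ell'(E_n)\to0$, where primes refer to $\theta_n'$. Let $\Delta_k$ be the supremum norm of the resulting change of a feature in layer $k$. Since $R(\theta_n')$ is bounded,

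$$\int\Delta_{\ell+1}d\rho'_{\ell+1}\le2\varepsilon_n\sigma_\ell'(Z_\ell')+\sigma_\ell'(E_n)\le C\varepsilon_n+C\rho_\ell'(E_n)^{1/2}\to0.$$

In each later layer,

$$\int\Delta_{k+1}d\rho'_{k+1}\le\int s_k'\min\{2,\Delta_k\}\,d\rho_k'\le C\Big(\int\Delta_k\,d\rho_k'\Big)^{1/2}.$$

For $k=L$, the same estimate bounds the supremum norm of the change of the output, which therefore tends to zero. $\square$
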